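# OVERSCALED VARIABLE METRIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Sufficient Conditions for Local Linear Convergence on Nonsmooth Functions

The two-parameter variable metric algorithms of Oren and Luenberger are studied on functions that need not be differentiable. The self-scaling factor $p'D^{-1}p/p'q$ is multiplied by a number from a fixed compact interval lying above one. With this choice, every updating formula between DFP and BFGS converges locally at a linear rate, for any Armijo–Wolfe steps and any positive definite initial matrix, if the function is strongly convex and is partly smooth and nondegenerate at its minimizer. When a proximal term is included in the line search and in the gradient difference, strong convexity can be replaced by weak convexity and quadratic growth. The result then applies at every local minimizer of almost every linear perturbation of a weakly convex semialgebraic function.

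The error bound is uniform over nearby starting points. An example with two quadratic pieces shows that no such uniform bound holds for multipliers at most one, or for the unscaled DFP and BFGS algorithms.

## 1. Introduction

Variable metric algorithms minimize a function $f$ on $E^n$ by steps

$$x_{k+1}=x_k-\alpha_kD_kg_k,$$

where $g_k$ is the gradient at $x_k$ and $D_k$ is positive definite. Write $p$ for the step and $q$ for the change in the gradient. Oren and Luenberger [17] studied the updating formulae

$$D_+=\gamma\Big(D-\frac{Dqq'D}{q'Dq}+\theta ww'\Big)+\frac{pp'}{p'q},\qquad w=(q'Dq)^{1/2}\Big(\frac{p}{p'q}-\frac{Dq}{q'Dq}\Big). \tag{1}$$

For $\gamma=1$, the values $\theta=0$ and $\theta=1$ give the DFP and BFGS formulae. They proposed to choose $\gamma$ so that, on a quadratic, the condition number of $D$ relative to the inverse Hessian never increases. The aim was an algorithm whose speed would survive inaccurate line searches and departures from a quadratic. Oren [16] obtained computable factors of this kind, filling the interval

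$$\frac{p'q}{q'Dq}\le\gamma\le\frac{p'D^{-1}p}{p'q}. \tag{2}$$

Nocedal and Yuan [15] proved global convergence on smooth convex functions for $\theta=1$ and the right endpoint of (2). The unscaled DFP algorithm can fail even on smooth functions [14].

A much larger departure from a quadratic occurs when $f$ has no gradient at its minimizer. This is usual for maxima of smooth functions, exact penalty functions and largest eigenvalues, where the minimizer typically lies on a curved ridge. Lewis and Overton [12] observed that BFGS with an Armijo–Wolfe line search nevertheless converges linearly on many such problems, and they asked for a proof. They analyzed the absolute value and, with exact line searches, the Euclidean norm in the plane.

Guo and Lewis [8] proved convergence for a class of convex functions that includes the Euclidean norm. Xie and Wächter [23] treated certain unbounded piecewise linear functions. Xie [22] gives further convergence results together with counterexamples, some of them strongly convex, and arbitrarily slow linear convergence is exhibited in [24]. Scaling has appeared harmful in this setting, since it can make memoryless BFGS fail [1]. We know of no published linear rate for an algorithm of the form (1) with Armijo–Wolfe steps that covers general curved ridges.

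In this paper we obtain such a rate by going beyond the right endpoint of (2). We take

$$\gamma=t\,\frac{p'D^{-1}p}{p'q},\qquad t>1, \tag{3}$$

and call the resulting algorithms *overscaled*. Theorem 3 proves local linear convergence for all $\theta\in[0,1]$ under a condition modeled on Euler's identity for homogeneous functions. Section 5 verifies this condition for the standard classes of nonsmooth minimizers, and shows that it is generic for weakly convex semialgebraic functions. Unless $f$ is strongly convex, these results require a proximal term in the line search and in $q$. Theorem 5 shows that $t=1$ is the exact threshold for the uniform bound of Theorem 3.

Several ingredients come from earlier work. Playing the size of a matrix against its determinant is the technique of Powell [18] and of Byrd and Nocedal [2]. Forcing the determinant to grow, while controlling the length of $x_k-x^*$ in the changing metric, is the idea of Shor's space dilation methods [21]. The proximal modification of $q$ is of the kind used by Li and Fukushima [13]. Our main step is to replace $x_k-x^*$ by a vector field adapted to the ridge, and to control its motion by means of a shrinking ellipsoid.

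Other algorithms for these problems include the variable metric framework of [4], the multipoint method of [9], and the randomized method of Davis and Jiang [5]. The last has a nearly linear local rate that counts gradient evaluations and does not depend on the dimension. Our rate is linear, but it counts iterations and depends on the dimension.

## 2. A Class of Overscaled Algorithms

Let $f$ be locally Lipschitz, with Clarke subdifferential $\partial f$ [3]. Fix $0<c_1<c_2<1$ and $\nu\ge0$.

**Algorithm 1.** Begin with a point $x_0$, a vector $g_0\in\partial f(x_0)$ and a positive definite matrix $D_0$.

*Step 1.* Stop if $g_k=0$. Otherwise set $d_k=-D_kg_k$.

*Step 2.* Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ such that, with

$$p_k=\alpha_kd_k,\qquad x_{k+1}=x_k+p_k,\qquad q_k=g_{k+1}-g_k+\nu p_k,$$

there holds

$$f(x_{k+1})+\tfrac{\nu}{2}|p_k|^2\le f(x_k)+c_1g_k'p_k,\qquad q_k'd_k\ge(1-c_2)|g_k'd_k|. \tag{4}$$

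*Step 3.* Choose $\theta_k\in[0,1]$ and $t_k>0$, and set $\gamma_k=t_k\,p_k'D_k^{-1}p_k/p_k'q_k$.

*Step 4.* Obtain $D_{k+1}$ from (1), add one to $k$, and return to Step 1.

If $\alpha_k=0$, the vector $d_k$ replaces $p_k$ in Steps 3 and 4. This is natural, because for given $q_k$ the length of $p_k$ affects $D_{k+1}$ only through a scalar factor. No inversion is needed, since $D_k^{-1}d_k=-g_k$. All the matrices are positive definite by [17, Proposition 1].

The inequalities (4) are the Armijo–Wolfe conditions for $f(x)+\frac\nu2|x-x_k|^2$. They can always be met if $f$ is bounded below. Indeed, let $\alpha_k$ minimize

$$f(x_k+\alpha d_k)+\tfrac\nu2\alpha^2|d_k|^2-c_1\alpha g_k'd_k$$

over $\alpha\ge0$. Comparison with $\alpha=0$ gives the first inequality. The Clarke directional derivative at the minimum is nonnegative, which provides a subgradient with $q_k'd_k\ge(1-c_1)|g_k'd_k|$.

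A *run* is any sequence produced by Algorithm 1. It is *overscaled* if, for fixed constants $\underline t$ and $\bar t$,

$$1<\underline t\le t_k\le\bar t\qquad\text{for all }k. \tag{5}$$

With $\nu=0$ and positive steps, an overscaled run satisfies $D_{k+1}q_k=p_k$ for the true gradient difference. With exact line searches on a positive definite quadratic it terminates in at most $n$ steps [17, Corollary 2].

The convergence results use the following assumption.

**Assumption A.** *Either $f$ is strongly convex or $\nu>0$.*

It implies that, for some constant $C_0$,

$$|g_k'p_k|+|p_k|^2\le C_0\big(f(x_k)-f(x_{k+1})\big). \tag{6}$$

For $\nu>0$ this is immediate from (4). If $f$ is strongly convex with modulus $\mu$, then also $0\ge f(x_{k+1})-f(x_k)\ge g_k'p_k+\frac\mu2|p_k|^2$, so that $|p_k|^2\le2|g_k'p_k|/\mu$.

## 3. Properties of the Updating Formula

We remove the accumulated scale factors by defining

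$$B_k=\gamma_0\cdots\gamma_{k-1}D_k^{-1},\qquad |y|_k=(y'B_ky)^{1/2},\qquad \omega_k=\frac{|d_k|_k}{|g_k'd_k|}.$$

In this section we assume only that $0<t_k\le\bar t$, and we put $\Lambda=(1+\bar t^{1/2})/(1-c_2)$.

LEMMA 1. *For every $k$ and every $y\in E^n$:*

(a) $\det B_{k+1}\ge t_k\det B_k$;

(b) $|y|_{k+1}\le|y|_k+\Lambda\omega_k|q_k'y|$;

(c) $\omega_k|g_k'y|\le|y|_k$ *and* $|p_k|_k=\omega_k|g_k'p_k|$.

PROOF. Omit the subscript $k$, and put $b=d'q$ and $c=d'Bd$. Division of (1) by $\gamma_0\cdots\gamma_k$ gives

$$B_+^{-1}=B^{-1}-\frac{B^{-1}qq'B^{-1}}{q'B^{-1}q}+\theta ww'+\frac{dd'}{tc}, \tag{7}$$

where $w$ is now formed from $B^{-1}$, $d$ and $q$. This is the unscaled update of $B^{-1}$ for the pair $\big(bd/(tc),\,q\big)$. By the duality of the DFP and BFGS formulae [17, Lemma 1], its inverses for $\theta=0$ and $\theta=1$ are

$$B^{(0)}=\Big(I-\frac{qd'}b\Big)B\Big(I-\frac{dq'}b\Big)+\frac{tc}{b^2}qq',\qquad B^{(1)}=B-\frac{Bdd'B}{c}+\frac{tc}{b^2}qq'.$$

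The right side of (7) increases with $\theta$, so $B^{(1)}\preceq B_+\preceq B^{(0)}$.

The determinant formula for the BFGS update gives $\det B^{(1)}=t\det B$, which proves (a). The expression for $B^{(0)}$ gives

$$(y'B_+y)^{1/2}\le\Big|y-\frac{q'y}{b}\,d\Big|_k+\frac{\sqrt{tc}}{b}|q'y|\le|y|_k+(1+\sqrt t)\frac{\sqrt c}{b}|q'y|.$$

Since $b\ge(1-c_2)|g'd|$, this proves (b).

Finally, $Bd$ is parallel to $g$, so $g=(g'd/c)Bd$. The Schwarz inequality gives the first part of (c), and $p=\alpha d$ gives the second. ∎

Thus overscaling forces the metric to grow, while a vector nearly orthogonal to $q_k$ is hardly lengthened. The next theorem compares these effects. It involves no Hessian, and its auxiliary vectors and matrices need not be known to the algorithm. We write $\kappa(\cdot)$ for the condition number.

THEOREM 1. *Consider $k$ steps of a run. Let $e_0,\dots,e_k$ be vectors with $g_j'e_j>0$ for $j<k$. Let $S_0,\dots,S_k$ be symmetric positive definite matrices with $S_{j+1}^2\preceq S_j^2$. Put*

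$$\varepsilon_j=\big|S_j^{-1}(e_{j+1}-e_j-p_j)\big|+\frac{|g_j'p_j|+\Lambda|q_j'e_{j+1}|+\Lambda|S_jq_j|}{g_j'e_j}. \tag{8}$$

*Then*

$$(t_0\cdots t_{k-1})^{1/(2n)}\le\kappa(D_0)^{1/2}\,\frac{|e_0|+\|S_0\|}{(\det S_k)^{1/n}}\,\prod_{j<k}(1+\varepsilon_j). \tag{9}$$

PROOF. Define

$$m_j=\max_{|y|\le1}|S_jy|_j,\qquad \Phi_j=|e_j|_j+m_j .$$

The image of the unit ball under $S_{j+1}$ lies in its image under $S_j$. Hence Lemma 1(b) gives

$$m_{j+1}\le m_j+\Lambda\omega_j|S_jq_j|.$$

Write $z_j=e_{j+1}-e_j-p_j$. By Lemma 1(b) and (c),

$$|e_{j+1}|_{j+1}\le|e_j|_j+\omega_j|g_j'p_j|+m_j|S_j^{-1}z_j|+\Lambda\omega_j|q_j'e_{j+1}|.$$

Lemma 1(c), applied to $y=e_j$, gives $\omega_j\le\Phi_j/g_j'e_j$. Adding the two inequalities, we obtain $\Phi_{j+1}\le(1+\varepsilon_j)\Phi_j$.

Now $m_k^2$ is the largest eigenvalue of $S_kB_kS_k$. Therefore, by Lemma 1(a),

$$\Phi_k\ge m_k\ge(\det S_k)^{1/n}\,(t_0\cdots t_{k-1}\det B_0)^{1/(2n)}.$$

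Also $\Phi_0\le\|B_0\|^{1/2}(|e_0|+\|S_0\|)$ and $\|B_0\|\le\kappa(D_0)(\det B_0)^{1/n}$. The result follows. ∎

To estimate (8) we shall use the identity

$$q_j'e_{j+1}=(g_{j+1}'e_{j+1}-g_j'e_j)-g_j'p_j-g_j'z_j+\nu p_j'e_{j+1}. \tag{10}$$

It shows that the gradients may jump by large amounts, provided that the scalars $g_j'e_j$ vary slowly.

## 4. Convergence of the Overscaled Algorithms

We first consider arbitrary starting points. The following result is analogous to Shor's theorem on limit points for his method of dilation along gradient differences [21, Chapter 3].

THEOREM 2. *Under Assumption A, every bounded infinite overscaled run has a limit point $\bar x$ such that the affine hull of $\partial f(\bar x)$ contains $0$.*

PROOF. Suppose not, and let $X$ be the compact set of limit points. For each $x\in X$ there is a vector $e_x$ with $g'e_x=1$ for all $g\in\partial f(x)$.

Fix $\delta\in(0,1)$. By upper semicontinuity of $\partial f$, the inequality $|g'e_x-1|\le\delta$ holds for all subgradients at points near $x$. A partition of unity then gives a continuous field $e$ on a compact neighborhood of $X$ such that

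$$|g'e(y)-1|\le\delta\qquad\text{for all }g\in\partial f(y).$$

After finitely many iterates are discarded, the run lies in this neighborhood.

Apply Theorem 1 with $e_j=e(x_j)$ and $S_j=\sigma I$, where $\sigma>0$ is so small that $\sigma|q_j|\le\delta$ for all $j$. By (6), $p_j\to0$, and hence $z_j\to0$. It follows from (8) and (10) that

$$\limsup_j\varepsilon_j\le\frac{3\Lambda\delta}{1-\delta}.$$

Taking $k$th roots in (9) gives $\underline t^{1/(2n)}\le1+3\Lambda\delta/(1-\delta)$. This is false for small $\delta$. ∎

If $f$ is continuously differentiable near $\bar x$, then $\nabla f(\bar x)=0$. In general the conclusion is weaker than stationarity, because it involves the affine hull.

We turn to the rate of convergence near a local minimizer $x^*$. In definitions and proofs we normalize so that $x^*=0$ and $f(x^*)=0$. Given an orthogonal decomposition $E^n=U\oplus V$ with projections $P_U$ and $P_V$, put

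$$T(h)=h^{1/2}P_U+hP_V,\qquad h>0.$$

Either subspace may be trivial.

DEFINITION. The function $f$ satisfies the *Euler condition* at $x^*=0$ if there are such a decomposition, a vector field $e$, a function $\psi$ and a constant $M>0$ with the following properties, for all nonzero $x,y$ in a ball about $0$ and all $g\in\partial f(x)$.

(E1) $\ |x|^2+|e(x)|^2+|P_Ug|^2\le Mf(x)$.

(E2) $\ g'e(x)\ge f(x)/M$, and $g'e(x)=f(x)+\psi(x)+o(f(x))$ as $x\to0$, uniformly in $g$.

(E3) If $f(y)\le f(x)=h$, then

$$\big|T(h)^{-1}\big(e(y)-e(x)-(y-x)\big)\big|+\frac{|\psi(y)-\psi(x)|}{h}\le M\,\frac{|y-x|}{h^{1/2}}.$$

A model case is the nonconvex function $f(u,v)=u^2+8|v-u^2|$. Here $e=(u/2,v)$ and $\psi=0$, and $g'e=f$ holds on both sides of the ridge $v=u^2$.

THEOREM 3. *Let Assumption A hold, and let $f$ satisfy the Euler condition at $x^*$. There are a neighborhood $N_0$ of $x^*$ and constants $C$ and $r\in(0,1)$, depending only on $f$, $x^*$, $c_1$, $c_2$, $\nu$, $\underline t$ and $\bar t$, such that:*

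(a) *Every overscaled run with $x_0\in N_0$ and any positive definite $D_0$ satisfies, at every iteration,*

$$f(x_k)-f(x^*)\le C\,\kappa(D_0)^{1/2}\,r^k. \tag{11}$$

(b) *Every overscaled run that has $x^*$ as a limit point converges to it, and $|x_k-x^*|=O(r^{k/2})$.*

PROOF. Let $\sigma\in(0,1]$ be a number to be fixed below. Choose a ball $N$ about $0$ on which the Euler condition holds, $f\le1$, and the remainder in (E2) is at most $\sigma f(x)$ in absolute value. Write $h_j=f(x_j)$.

*The iterates remain in $N$.* Suppose $h_k\ge0$. For $j<k$, (6) gives $|p_j|\le(C_0h_0)^{1/2}$. If $x_j\in N$, then (E1) gives $|x_j|\le(Mh_0)^{1/2}$. Thus, if $N_0\subset N$ is small enough, induction shows that $x_0,\dots,x_k\in N$.

*Estimate of one step.* Inequality (11) is trivial if $h_k\le0$, so suppose $h_k>0$. We apply Theorem 1 with

$$e_j=e(x_j),\qquad S_j=\sigma T(h_j).$$

The matrices $S_j^2$ decrease because the $h_j$ do. Fix $j<k$, and write

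$$h=h_j,\qquad T=T(h_j),\qquad \eta_j=\frac{h_j-h_{j+1}}{h_j}\in[0,1).$$

In the following estimates, $C$ denotes constants independent of $\sigma$ and of the run. From (6) and (E3),

$$|p_j|\le C(\eta_jh)^{1/2},\qquad |g_j'p_j|\le C\eta_jh,\qquad |T^{-1}z_j|\le C\eta_j^{1/2}.$$

By (E1) and the boundedness of the subgradients, $|Tg_j|$ and $|Tg_{j+1}|$ are at most $Ch$. Also $|Tp_j|\le h^{1/2}|p_j|\le Ch$. Hence

$$|S_jq_j|\le C\sigma h,\qquad |g_j'z_j|\le|Tg_j|\,|T^{-1}z_j|\le C\eta_j^{1/2}h.$$

Next, (E1) gives $|p_j'e_{j+1}|\le C\eta_j^{1/2}h$, while (E2) and (E3) give

$$|g_{j+1}'e_{j+1}-g_j'e_j|\le\big(\eta_j+C\eta_j^{1/2}+2\sigma\big)h.$$

Substitution in (10) yields $|q_j'e_{j+1}|\le C(\sigma+\eta_j^{1/2})h$. Since $g_j'e_j\ge h/M$, we conclude that

$$\varepsilon_j\le C\Big(\sigma+\frac{\eta_j^{1/2}}{\sigma}\Big)\le C_1\Big(\sigma+\frac{\eta_j}{\sigma^3}\Big), \tag{12}$$

where $C_1$ does not depend on $\sigma$. The last step is the inequality between the geometric and arithmetic means.

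*Summation.* Now fix $\sigma$ so that $C_1\sigma\le(\log\underline t)/(4n)$. We have

$$\sum_{j<k}\eta_j\le\log\frac{h_0}{h_k}\le\log\frac1{h_k},\qquad (\det S_k)^{1/n}\ge\sigma h_k,\qquad |e_0|+\|S_0\|\le M^{1/2}+1.$$

Taking logarithms in (9) and using (12), we obtain

$$\frac{k\log\underline t}{4n}\le\log\frac{(M^{1/2}+1)\,\kappa(D_0)^{1/2}}{\sigma}+A\log\frac1{h_k},\qquad A=1+\frac{C_1}{\sigma^3}.$$

Since $A\ge1$, this proves (11) with $r=\underline t^{-1/(4nA)}$.

For (b), the values $h_k$ decrease to $0$ and some iterate lies in $N_0$. From that iterate on, the run remains in $N$ and (a) applies. Then (E1) gives $|x_k|^2\le Mh_k=O(r^k)$. ∎

COROLLARY 1. *Let $f$ be strongly convex and satisfy the Euler condition at its minimizer $x^*$. Suppose that no other point of $\{x:f(x)\le f(x_0)\}$ has $0$ in the affine hull of its subdifferential. Then every overscaled run from $x_0$ either stops at $x^*$ or converges to $x^*$ R-linearly.*

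PROOF. The run is bounded, and it can stop only at $x^*$. If it is infinite, Theorem 2 makes $x^*$ a limit point, and Theorem 3(b) applies. ∎

## 5. Sufficient Conditions for Linear Convergence

We now show that the Euler condition follows from familiar hypotheses.

A function is *weakly convex* if every point has a ball about it on which $f+\frac\rho2|x|^2$ is convex for some $\rho\ge0$. This includes every finite convex function composed with a $C^2$ map. The function has *quadratic growth* at $x^*$ if $f(x)-f(x^*)\ge c|x-x^*|^2$ near $x^*$ for some $c>0$. We call $x^*$ *nondegenerate* if $0$ lies in the relative interior of $\partial f(x^*)$.

The first criterion uses a decomposition into smooth and sharp directions, as in [10]. It asks only for the existence of pointwise limits.

PROPOSITION 1. *Let $f$ be weakly convex. Suppose that, for some orthogonal decomposition $E^n=U\oplus V$, the limit*

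$$F_0(u+v)=\lim_{s\downarrow0}\frac{f(x^*+su+s^2v)-f(x^*)}{s^2},\qquad u\in U,\ v\in V, \tag{13}$$

*exists, is finite, and is positive for $u+v\ne0$. Then $f$ satisfies the Euler condition at $x^*$.*

PROOF. Take $e(x)=\frac12P_Ux+P_Vx$ and $\psi=0$. Then

$$e(y)-e(x)-(y-x)=-\tfrac12P_U(y-x),$$

which gives (E3).

Put $F_h(y)=f(T(h)y)/h$, so that $F_h\to F_0$ pointwise as $h\downarrow0$. Since $|T(h)y|^2/h=|P_Uy|^2+h|P_Vy|^2$, the function $F_h+\frac\rho2|y|^2$ is convex on any given ball when $h$ is small.

We use two standard facts about pointwise convergent finite convex functions [19, Theorems 10.8 and 24.5]. The convergence is uniform on compact sets. Moreover, subgradients taken along a convergent sequence of points are bounded, and their cluster points are subgradients of the limit function. Both facts carry over to $F_h$ on subtracting the quadratic.

Every $x\ne0$ has the form $T(h)y$ with $|y|=1$, and $h\to0$ as $x\to0$. Since $F_0$ is continuous and positive on the unit sphere, $f(x)/h=F_h(y)$ lies between two positive constants for small $x$. Also $|e(x)|^2\le|x|^2\le h$. For $g\in\partial f(x)$, the vector

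$$\zeta=T(h)g/h\in\partial F_h(y)$$

is bounded, so $|P_Ug|=O(h^{1/2})$. This proves (E1).

It follows from (13) that $F_0(T(h)y)=hF_0(y)$. Hence, for $\zeta_0\in\partial F_0(y)$ and all $h>0$,

$$hF_0(y)\ge F_0(y)+\zeta_0'\big(T(h)y-y\big)-\tfrac\rho2|T(h)y-y|^2.$$

Equality holds at $h=1$, so the derivatives of the two sides agree there. This is Euler's identity $\zeta_0'e(y)=F_0(y)$.

Finally, $e(x)=T(h)e(y)$, and therefore

$$\frac{g'e(x)}{f(x)}=\frac{\zeta'e(y)}{F_h(y)}.$$

Along any sequence $x\to0$ we may pass to a subsequence on which $y$ and $\zeta$ converge. On this subsequence the ratio tends to one. This proves (E2). ∎

Following Lewis [11], a weakly convex function is *partly smooth* at $x^*$ if there is a $C^2$ manifold $\mathcal M$ through $x^*$ with three properties: the restriction of $f$ to $\mathcal M$ is $C^2$; the restriction of $\partial f$ to $\mathcal M$ is continuous at $x^*$; and the normal space of $\mathcal M$ at $x^*$ is the subspace parallel to the affine hull of $\partial f(x^*)$. This is the structure emphasized in the experiments of [12].

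COROLLARY 2. *Let $f$ be weakly convex, with quadratic growth at a nondegenerate minimizer $x^*$. The Euler condition holds in each of the following cases:*

(a) *$f$ is partly smooth at $x^*$;*

(b) *$f$ is the maximum of finitely many $C^2$ functions.*

PROOF. Let $V$ be the span of $\partial f(0)$, and put $\ell(v)=\max\{g'v:g\in\partial f(0)\}$. For $u=0$, the limit (13) is $\ell(v)$, which is positive for nonzero $v\in V$ by nondegeneracy. For $u\ne0$, positivity follows from quadratic growth. It remains to show that the limit exists and is finite.

(a) Near $0$, the manifold is a graph over $U$. It therefore contains a curve $m(s)=su+s^2v_0+o(s^2)$ with $v_0\in V$, along which $f$ is $C^2$ and has a minimum at $s=0$. Thus $f(m(s))/s^2$ converges. Put

$$z=su+s^2v-m(s)=s^2(v-v_0)+o(s^2).$$

For $g\in\partial f(m(s))$ and $\tilde g\in\partial f(m(s)+z)$, weak convexity gives

$$g'z-\tfrac\rho2|z|^2\le f(m(s)+z)-f(m(s))\le\tilde g'z+\tfrac\rho2|z|^2.$$

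On the left, maximize over $g$ and use the continuity of $\partial f$ along $\mathcal M$. On the right, use upper semicontinuity. The middle term divided by $s^2$ then tends to $\ell(v-v_0)$.

(b) The gradients of the active functions $f_i$ lie in $V$. Hence the limit is the maximum, over active $i$, of $\nabla f_i(0)'v+\frac12u'\nabla^2f_i(0)u$. ∎

Part (b) requires no independence of the active gradients. When they are independent, nondegeneracy can be dropped instead. We prove this for the composite functions considered by Shapiro [20].

PROPOSITION 2. *Near $x^*$, let $f=\phi+\ell\circ G$, where $\phi$ and $G$ are $C^2$, $G(x^*)=0$, and $\ell$ is finite, convex and positively homogeneous. If the Jacobian of $G$ at $x^*$ is onto and $f$ has quadratic growth at $x^*$, then the Euler condition holds.*

PROOF. Let $J(x)$ be the Jacobian of $G$. Then

$$\partial f(x)=\nabla\phi(x)+J(x)'\partial\ell(G(x)).$$

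Choose $\lambda\in\partial\ell(0)$ with $\nabla\phi(0)+J(0)'\lambda=0$. By moving the term $\lambda'G$ from $\ell\circ G$ to $\phi$, we may assume that $\ell\ge0$ and $\nabla\phi(0)=0$.

Take $U=\{0\}$ and define

$$e(x)=x+J'(JJ')^{-1}\big(G(x)-Jx\big),\qquad \psi(x)=\nabla\phi(x)'e(x)-\phi(x),$$

where $J=J(x)$. Both $e(x)-x$ and $\psi(x)$ are $C^1$, vanish at $0$, and have derivatives of size $O(|x|)$. Together with quadratic growth, this gives (E1) and (E3).

We have $Je=G$, and every subgradient $\lambda$ of $\ell$ at $G(x)$ satisfies $\lambda'G(x)=\ell(G(x))$. Therefore

$$g'e(x)=f(x)+\psi(x)\qquad\text{for all }g\in\partial f(x).$$

To complete (E2), it suffices to show that $\liminf_{x\to0}\psi(x)/f(x)\ge0$. Note that $\psi(x)=\frac12x'\nabla^2\phi(0)x+o(|x|^2)$. Let $x_i\to0$ with $x_i/|x_i|\to d$.

If $\ell(J(0)d)>0$, then $f(x_i)$ is of order $|x_i|$, and the ratio tends to zero.

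If $\ell(J(0)d)=0$, the implicit function theorem gives a curve $x(s)=sd+O(s^2)$ with $G(x(s))=sJ(0)d$. On this curve $f=\phi$ for $s\ge0$, so quadratic growth gives $d'\nabla^2\phi(0)d>0$. Hence $\psi(x_i)>0$ for large $i$. ∎

Subject to quadratic growth, this covers finite maxima of $C^2$ functions with affinely independent active gradients. It also covers $\ell_1$ penalty functions with $C^2$ data and linearly independent active constraint gradients.

Our last criterion requires no structure at the minimizer to be checked. Generic properties of this kind were established by Drusvyatskiy, Ioffe and Lewis [7]. We give a direct proof of the version needed here.

THEOREM 4. *Let $f$ be weakly convex and semialgebraic on $E^n$. For almost every $a\in E^n$, the function $f(x)-a'x$ satisfies the Euler condition at each of its local minimizers. Under Assumption A, the conclusions of Theorem 3 therefore hold at all of them.*

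PROOF. We use two facts from [6]. A semialgebraic function on an open set is $C^3$ outside a relatively closed null set. A bounded semialgebraic function of one variable has one-sided limits.

By taking a countable union of null sets, it suffices to treat minimizers in the interior of a fixed closed ball. Choose $\rho$ so that $F=f+\frac\rho2|x|^2$ is strongly convex on this ball, and set $F=+\infty$ outside it. The conjugate $F^*$ is semialgebraic and has a Lipschitz gradient $\chi$. There is an open set $W$, with null complement, on which $F^*$ is $C^3$ and its Hessian has locally constant rank.

Consider the Lipschitz map $\Theta(w)=w-\rho\chi(w)$. The image of the complement of $W$ is null. By Sard's theorem, so is the set of critical values of $\Theta$ on $W$. Let $a$ lie in neither set, and let $x^*$ be a local minimizer of $f-a'x$ in the interior of the ball.

The vector $w=a+\rho x^*$ belongs to $\partial F(x^*)$, so $\chi(w)=x^*$ and $\Theta(w)=a$. Hence $w\in W$, and $I-\rho H$ is nonsingular, where $H=\nabla^2F^*(w)$. Let $U$ be the range of $H$ and $V$ its null space. We verify Proposition 1 for the increment of $f-a'x$ at $x^*$, which is

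$$\Delta(z)=F(x^*+z)-F(x^*)-w'z-\tfrac\rho2|z|^2 .$$

Fix $u=Hy$. Fenchel's inequality states that

$$F(x^*+z)\ge(w+sy)'(x^*+z)-F^*(w+sy),$$

with equality at $z(s)=\chi(w+sy)-x^*=su+O(s^2)$. Expanding $F^*$ at $w$, we find that for every $z=su+O(s^2)$,

$$\Delta(z)\ge\tfrac12s^2\,y'H(I-\rho H)y+o(s^2), \tag{14}$$

again with equality at $z(s)$.

Local minimality now shows that $H(I-\rho H)$ is positive semidefinite. Its null space is $V$, so the coefficient in (14) is positive when $u\ne0$.

Since $\Delta$ is Lipschitz near $0$ and $\Delta(z(s))=O(s^2)$, the quotient $\Delta(su+s^2v)/s^2$ is bounded. It is semialgebraic in $s$, so it has a finite limit. By (14), the limit is positive for $u\ne0$.

For $u=0$ the limit is $\max\{(g-w)'v:g\in\partial F(x^*)\}$. By the constant rank theorem, the set $\partial F(x^*)=\chi^{-1}(x^*)$ contains a curve through $w$ with any prescribed tangent $v\in V$. The maximum is therefore positive for $v\ne0$. ∎

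The theorem applies, for example, to the largest eigenvalue of a symmetric matrix whose entries are polynomials in $x$.

## 6. Implications for the Choice of Scaling

The factors (2) all correspond to $t_k\le1$. The unscaled choice $\gamma_k=1$ corresponds to

$$t_k=\frac{p_k'q_k}{p_k'D_k^{-1}p_k}, \tag{15}$$

which can be arbitrarily large after a short step across a ridge. We show that (11) fails for both choices.

EXAMPLE. On $E^2$, with $a=(1,0)'$, let

$$f(x)=\max\big\{a'x+\tfrac12|x|^2,\ -a'x+\tfrac32|x|^2\big\}. \tag{16}$$

This function is strongly convex, with minimum value $0$ at the origin. Its ridge is the unit circle about $a$. By Proposition 2, every overscaled run starting near the origin satisfies (11), with $\nu=0$.

THEOREM 5. *Apply Algorithm 1 to (16) with $\nu=0$ and $D_0=I$.*

(a) *Let $\theta_k\in[0,1]$ and $t_k\in(0,1]$ be selected by any rule. For every $N\ge1$ there is a run with $|x_0|\le N^{-1/2}$ and $f(x_N)\ge1/(800N)$.*

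(b) *Let $\gamma_k=1$ and let $\theta_k=\theta\in[0,1]$ be constant. For every neighborhood of the origin there is $c>0$ such that, for every $N$, some run starting in that neighborhood has $f(x_N)\ge c$.*

*In both cases the first $N$ steps are positive, and $f$ is differentiable at $x_0,\dots,x_N$.*

PROOF. Take a ridge point $\bar x=(1-\cos\varphi,\sin\varphi)'$ with small $\varphi>0$. Use orthonormal coordinates centered at $\bar x$, with axes along the inward normal and along the tangent $(\sin\varphi,\cos\varphi)'$. The limits of the gradient at $\bar x$ from inside and outside the circle are

$$g^\pm=(\pm1-\xi,\ \epsilon)',\qquad \xi=2(1-\cos\varphi),\qquad \epsilon=2\sin\varphi .$$

Moreover $f(\bar x)=|\bar x|^2=\xi$ and $\epsilon^2/4\le\xi\le\epsilon^2/2$.

Up to a positive factor, write the current matrix as

$$D=\begin{pmatrix}1&s\\ s&s^2+m\end{pmatrix},$$

and suppose that

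$$0<m\le2,\qquad |s|\epsilon\le\tfrac14,\qquad \epsilon\le\tfrac1{10}. \tag{17}$$

Put $\lambda^\pm=\pm1-\xi+s\epsilon$, so that $\pm\lambda^\pm\ge\frac12$. Then

$$Dg^\pm=(\lambda^\pm,\ s\lambda^\pm+m\epsilon)',\qquad (g^\mp)'Dg^\pm=\lambda^+\lambda^-+m\epsilon^2\le-\tfrac15 .$$

Thus, from a point $x$ near $\bar x$ and off the ridge, the search direction meets the ridge transversally within distance $O(|x-\bar x|)$. Up to the crossing the slope of $f$ is negative and nearly constant, and just after it the slope is positive. A step ending just beyond the ridge therefore satisfies (4). We call this a *crossing step*. For fixed $\epsilon$, these estimates are uniform under (17).

(a) Take $\epsilon^2=1/(100N)$ and use crossing steps. First compute the update with the limiting gradients, for which $q$ lies along the first axis. Write $\lambda$ for the relevant $\lambda^\pm$, and take $B^{-1}=D$ and $d=-Dg^\pm$ in (7). The first column of the updated matrix is then

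$$-\frac{\lambda\,d}{t(\lambda^2+m\epsilon^2)}.$$

By Lemma 1(a), the determinant of this matrix is at most $m/t$. Normalizing its first entry to one, we obtain

$$s_+=s+\frac{m\epsilon}{\lambda},\qquad m_+\le tm\Big(1+\frac{m\epsilon^2}{\lambda^2}\Big)^2.$$

Under (17), and for $t\le1$, it follows that

$$|s_+-s|\le4\epsilon,\qquad m_+\le m(1+8\epsilon^2)^2. \tag{18}$$

After multiplication by $t$, formula (7) is continuous in the gradients and in $(s,m,t,\theta)$, including at $m=0$ and $t=0$. Its denominators and its first entry are bounded away from zero. Hence (18) holds for the true gradients up to errors that tend to zero, uniformly in the parameters, as the iterates approach $\bar x$.

Starting from $s=0$ and $m=1$, at most $N$ applications of (18) give $|s|\epsilon\le0.04$ and $m\le\exp(0.16)$. These bounds lie strictly within (17). Thus, if $x_0$ is off the ridge and close enough to $\bar x$, then $N$ crossing steps can be taken, and all the iterates remain as close to $\bar x$ as we wish. In particular we can ensure $|x_0|\le N^{-1/2}$ and

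$$f(x_N)\ge\xi/2\ge\epsilon^2/8=1/(800N).$$

(b) Fix $\bar x$ in the interior of the given neighborhood, with $\epsilon\le1/10$. Let $x_0$ tend to $\bar x$ from inside the circle, and take one crossing step. Then $x_1\to\bar x$, $g_1\to g^-$ and $p_0p_0'/p_0'q_0\to0$. Since $w'q=0$ in (1), the matrix $D_1$ tends to $\operatorname{diag}(0,m_1)$ for some $m_1\ge1$.

Continue formally from these limiting data. The direction lies along the tangent line at $\bar x$, on which $f$ is the quadratic $\xi+\epsilon y+\frac32y^2$. At each step, move the fraction $1-c_1$ of the way to the minimizer on this line. Both inequalities (4) then hold strictly, the new points are off the ridge, and the line minimizer is never reached. All denominators in (1) are nonzero, and each new matrix is $\operatorname{diag}(0,\frac13)$. Hence this limiting sequence stays on the line.

Use the same step sizes in the actual run. By continuity, for $x_0$ close enough to $\bar x$, its first $N$ steps satisfy (4) and remain as close to the limiting sequence as we wish. The tangent line misses the origin, so the minimum of $f$ on it is positive. Half of this minimum serves as $c$. ∎

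Theorem 5 concerns bounds that are uniform in the starting point. It does not exhibit a single infinite run that converges sublinearly. For individual unscaled runs we have the following conditional result.

COROLLARY 3. *Let $f$ be strongly convex and satisfy the Euler condition at its minimizer $x^*$. Consider a run with $\nu=0$, $\gamma_k=1$ and positive steps that converges to $x^*$. If the numbers (15) are bounded and*

$$\liminf_{k\to\infty}\,(t_0\cdots t_{k-1})^{1/k}>1,$$

*then the convergence is R-linear.*

PROOF. The proof of Theorem 3 uses the lower bound in (5) only through the product in (9). Here there is $\underline t>1$ such that, from any fixed index on, the product of the next $k$ multipliers is at least a positive constant times $\underline t^{\,k}$. This changes only the constant in (11). ∎

For BFGS, the number (15) equals $\det D_k/\det D_{k+1}$, so it can be monitored during a computation.

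## 7. Conclusion

Self-scaling was designed to preserve the quality of an approximation to a fixed inverse Hessian. Near a nonsmooth minimizer there is no fixed matrix to approximate, and the metric must keep changing as the level sets flatten along the ridge. Multiplying the factor $p'D^{-1}p/p'q$ by any constant greater than one forces this change. Under Assumption A and the Euler condition, it gives local linear convergence for every formula between DFP and BFGS and for all Armijo–Wolfe steps.

Three questions are not settled here. Theorem 2 does not exclude convergence from a remote starting point to a nonstationary corner. We have not bounded the number of evaluations within a line search. Finally, linear convergence of unscaled BFGS with the particular line search of [12], for almost every starting point, remains unproved.
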